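# Optimal random features for isotropic kernels beyond the stable range

Claude

*Autonomous unpublished manuscript*

**Abstract.** Langrené, Warin and Gruet obtained random Fourier features for the kernels $k(\|\mathbf u\|^\alpha)$, with $k$ completely monotone and $\alpha\le2$, from scale mixtures of $\alpha$-stable vectors. With $M$ random projections, the error is $O(M^{-1/2})$ in every dimension. Stable vectors do not exist for $\alpha>2$, and we ask what accuracy can then be guaranteed independently of the dimension. We show that a signed and slightly biased version of their sampler has error $O(M^{-1/\alpha}(\log M)^{1/\alpha-1/2})$ for every $k$. For $e^{-\|\mathbf u\|^\alpha}$, no feature map has a better rate, even if it depends on the data. For each of their eight kernel families and every $\alpha>0$, we determine the optimal error up to constants. The rate $M^{-1/2}$ persists below a critical exponent $\alpha_c$, equal to $2$ for exponential power kernels, $4$ for generalized Cauchy and Matérn kernels, and $6$ for Tricomi kernels. Above it, the rate is $M^{-\alpha_c/(2\alpha)}$ times an explicit power of $\log M$.

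## 1 Introduction

We first set the notation. Throughout, $\boldsymbol N$ is a standard Gaussian vector in $\mathbb R^d$, $G_\beta$ is a Gamma variable, and $B_{\beta,\gamma}$ is a Beta variable. The factors in a product or ratio of random variables are independent. A random variable $R>0$ defines the kernels
$$K_\alpha(\mathbf u)=k(\|\mathbf u\|^\alpha),\qquad k(s)=\mathbb E[e^{-sR}],\qquad \alpha>0 .$$
We write $\Phi_\infty$ for the class of continuous isotropic kernels that are positive definite in every dimension. By Schoenberg's theorem [12], these are the completely monotone functions of $\|\mathbf u\|^2$.

For $\alpha\le2$, Langrené, Warin and Gruet [5] represent $K_\alpha$ as the characteristic function of
$$\boldsymbol\eta=R^{1/\alpha}\sqrt{2A_\alpha}\,\boldsymbol N,\qquad\text{where }\ \mathbb E[e^{-sA_\alpha}]=e^{-s^{\alpha/2}}.\tag{1}$$
Averaging $M$ copies of $\cos(\boldsymbol\eta^\top\mathbf u)$ gives the random Fourier features approximation [11]. It has rank at most $2M$, and its root mean square error is at most $M^{-1/2}$, for every pair of points and in every dimension.

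This construction stops at $\alpha=2$, although flat-topped kernels such as $e^{-\|\mathbf u\|^4}$ and $1/(1+\|\mathbf u\|^4)$ remain natural similarity functions. Does any dimension-free guarantee survive when $\alpha>2$, and what is the best one?

To allow every possible method, we define
$$e_d(K,M)=\sup_{X}\ \inf_{\mathbf B}\ \max_{\mathbf x,\mathbf y\in X}\ \mathbb E\big[|K(\mathbf x-\mathbf y)-\mathbf B_{\mathbf x\mathbf y}|^2\big]^{1/2},\qquad e(K,M)=\sup_{d\ge1}e_d(K,M).$$
Here $X$ ranges over the finite subsets of $\mathbb R^d$, and $\mathbf B$ over the random complex matrices of rank at most $2M$ indexed by $X$. The matrix $\mathbf B$ may be biased, indefinite, asymmetric or data-dependent. Lower bounds on $e_d$ therefore also apply to Nyström approximations and truncated singular value decompositions.

Random features for indefinite kernels have been studied before. Pennington et al. [10] fit a nonnegative surrogate spectral density for polynomial kernels on the sphere. Liu et al. [7] and Wang et al. [14] sample from the signed spectral density. Their variance bounds involve its $L^1$ norm, which depends on $d$ and can be infinite. Budzinskiy [3] obtains dimension-free entrywise rank bounds for functions $h(\|\mathbf x-\mathbf y\|^2)$, assuming bounded data and at most geometric growth of the derivatives of $h$. To our knowledge, the optimal dimension-free rate for $\alpha>2$ has not been investigated. Our contributions are as follows.

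- We extend formula (1) to $\alpha>2$ by replacing the law of $A_\alpha$ with an explicit signed density (Corollary 1). For every $k$, it achieves the error $O(M^{-1/\alpha}(\log M)^{1/\alpha-1/2})$. This is optimal for $e^{-\|\mathbf u\|^\alpha}$, so accuracy $\varepsilon$ for this kernel costs
$$\Theta\big(\varepsilon^{-\alpha}\log(1/\varepsilon)^{1-\alpha/2}\big)$$
features (Corollary 2).
- We find the exact order of $e(K_\alpha,M)$ for all eight families of [5] and all $\alpha>0$, including the critical exponents (Theorem 1). The lower bounds already hold in dimension $d\ge(\log M)^2$.
- For a general mixing variable, under a moment condition, we express the critical exponent through the decay of $\mathbb E[R^{it}]$ (Theorem 2).
- We determine when the generalized Matérn kernel belongs to $\Phi_\infty$. For $\beta<1$, this range extends beyond $\alpha=2$ (Proposition 2).

Section 2 constructs the sampler, Section 3 proves the lower bounds, and Section 4 derives the rates. Section 5 concludes. Appendix A contains the Gamma function asymptotics, and Appendix B treats the critical exponents. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on the kernel and on $\alpha$, but never on $d$ or $M$.

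## 2 Signed mixture representation of isotropic kernels

On a logarithmic scale of distances, mixing Gaussian kernels is a convolution. We invert this convolution at low frequencies only. This regularization is classical for Laplace transform inversion [8] and density deconvolution [4].

**Definition 1.** An isotropic kernel $K$ has *log-range* $Y$ if $Y$ is an integrable random variable without atoms and $K(\mathbf u)=\mathbb P(Y>\log\|\mathbf u\|^2)$. We then set
$$\chi(\tau)=\mathbb E[e^{i\tau Y}],\qquad m(\tau)=\frac{\chi(\tau)}{\Gamma(1+i\tau)} .$$

Both functions are $C^1$. Since $k(s)=\mathbb P(G_1/R>s)$, the kernel $K_\alpha$ has log-range $\frac2\alpha\log(G_1/R)$ whenever $\mathbb E|\log R|<\infty$, and
$$\chi(\tau)=\Gamma(1+it)\,\mathbb E[R^{-it}],\qquad t=2\tau/\alpha.\tag{2}$$

For a compactly supported Lipschitz function $g$, let $\check g(x)=\frac1{2\pi}\int e^{-i\tau x}g(\tau)\,d\tau$ and $\|g\|_{\mathcal A}=\|\check g\|_1$. If $g$ is supported in an interval of length $L$, the Carlson–Beurling inequality gives, for every real $a$,
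$$\|g\|_{\mathcal A}^2\le\|g\|_2\,\|g'-iag\|_2\le L\,\|g\|_\infty\|g'-iag\|_\infty.\tag{3}$$
To see this, apply Cauchy–Schwarz to $\check g$ with the weight $\lambda^2+(x-a)^2$, use Plancherel's identity, and optimize over $\lambda$.

**Lemma 1.** *Let $K$ have log-range $Y$. Let $\kappa:\mathbb R\to[0,1]$ be even, Lipschitz, compactly supported, and equal to $1$ on $[-T,T]$, where $T>0$. Define*
$$q(x)=\frac1{2\pi}\int e^{-i\tau x}m(\tau)\kappa(\tau)\,d\tau,\qquad\Lambda=\|q\|_1=\|m\kappa\|_{\mathcal A}.$$
*Draw $Z$ from the density $|q|/\Lambda$, and set $\sigma=\operatorname{sign}q(Z)$, $A=e^{-Z}$ and $\boldsymbol\eta=\sqrt{2A}\,\boldsymbol N$. With $M$ independent copies of $(\sigma,\boldsymbol\eta)$, the estimator*
$$\widetilde K_M(\mathbf u)=\frac\Lambda M\sum_{j=1}^M\sigma_j\cos(\boldsymbol\eta_j^\top\mathbf u)\tag{4}$$
*produces kernel matrices of rank at most $2M$. For all $d$ and all $\mathbf u\in\mathbb R^d$, it satisfies*
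$$\mathbb E\big[|\widetilde K_M(\mathbf u)-K(\mathbf u)|^2\big]^{1/2}\le\frac1\pi\int_T^\infty\frac{|\chi(\tau)|}{\tau}\,d\tau+\frac{\Lambda}{\sqrt M}.\tag{5}$$

*Proof.* The function $q$ is real because $m(-\tau)=\overline{m(\tau)}$. It is integrable by (3), and $\int q=1$. The rank bound follows from the addition formula for the cosine. The standard deviation of (4) is at most $\Lambda/\sqrt M$, and its mean is
$$\int q(x)\exp(-e^{-x}\|\mathbf u\|^2)\,dx=\int q(x)\,\mathbb P(x+\log G_1>\log\|\mathbf u\|^2)\,dx .$$
Let $\nu$ be the law of $Y$ minus the convolution of $q$ with the law of $\log G_1$. The bias has modulus $|\nu((\log\|\mathbf u\|^2,\infty))|$. The signed measure $\nu$ has no atoms, and its Fourier transform is $\chi(1-\kappa)$.

We may assume that the integral in (5) is finite. Lévy's inversion formula and the Riemann–Lebesgue lemma then give
$$\nu((x,\infty))=\frac1{2\pi}\int e^{-i\tau x}\,\frac{\chi(\tau)(1-\kappa(\tau))}{i\tau}\,d\tau,$$
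which is bounded in modulus by the first term of (5). ∎

The univariate density $q$ does not depend on $d$. It can also be chosen independently of $k$.

**Corollary 1.** *Construct $(\Lambda,\sigma,A)$ as in Lemma 1 for the kernel $e^{-\|\mathbf u\|^\alpha}$, that is, with $\chi(\tau)=\Gamma(1+2i\tau/\alpha)$. For any $R>0$ independent of $(Z,\boldsymbol N)$, the estimator (4) with*
$$\boldsymbol\eta=R^{1/\alpha}\sqrt{2A}\,\boldsymbol N\tag{6}$$
*approximates $K_\alpha$ with the same error bound (5).*

*Proof.* We have $K_\alpha(\mathbf u)=\mathbb E[\exp(-\|R^{1/\alpha}\mathbf u\|^\alpha)]$. Apply the bias bound at the point $R^{1/\alpha}\mathbf u$ and average over $R$. The variance bound is unchanged. ∎

**Remark 1.** For $\alpha<2$, we have $\Gamma(1+2i\tau/\alpha)/\Gamma(1+i\tau)=\mathbb E[A_\alpha^{-i\tau}]$, so removing the cutoff turns (6) into (1). For $\alpha>2$, this ratio grows exponentially, and $T$ must balance the two terms of (5).

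## 3 Lower bounds for arbitrary feature maps

We now show that every low-rank approximation faces the same trade-off. The next lemma uses the trace norm method for approximate rank [1, 6], together with the averaging that relates Schur multipliers to Fourier transforms on amenable groups [2].

The usual form of the method bounds the entries of $\mathbf B$ by a constant, which would lose a factor $\varepsilon^{-2}$ in the number of features. We recover this factor from the fact that almost all kernel values on a large grid are negligible.

**Lemma 2.** *Let $K$ be continuous on $\mathbb R^d$ and vanish at infinity. For every complex $w\in L^1(\mathbb R^d)$, with $\hat w(\boldsymbol\xi)=\int e^{i\boldsymbol\xi^\top\mathbf u}w(\mathbf u)\,d\mathbf u$,*
$$\Big|\int wK\Big|\le e_d(K,M)\Big(\|w\|_1+\sqrt{2M}\,\|\hat w\|_\infty\Big).$$

*Proof.* Both sides are continuous in $w\in L^1$, so we may take $w$ smooth and compactly supported. Fix a mesh $\delta>0$. Set $w_\delta=\delta^dw$ on $\delta\mathbb Z^d$ and $Q_n=\delta\{-n,\dots,n\}^d$, and choose $n_0$ such that $w_\delta$ is supported in $Q_{n_0}$. On $X=Q_{n+n_0}$, consider the matrices
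$$\mathbf K_{\mathbf x\mathbf y}=K(\mathbf x-\mathbf y),\qquad\mathbf W_{\mathbf x\mathbf y}=w_\delta(\mathbf x-\mathbf y)\,\mathbb 1_{\{\mathbf y\in Q_n\}} .$$
The matrix $\mathbf W$ is a truncation of a convolution operator on $\ell^2(\delta\mathbb Z^d)$. Its operator norm is therefore at most $s_\delta=\sup_{\boldsymbol\xi}|\sum_{\mathbf z}w_\delta(\mathbf z)e^{i\boldsymbol\xi^\top\mathbf z}|$.

Let $\varepsilon>e_d(K,M)$, and let $\mathbf B$ achieve the error $\varepsilon$ on $X$. The trace norm of $\mathbf B$ is at most $\sqrt{2M}$ times its Frobenius norm, and $\mathbb E\|\mathbf B\|_F\le\|\mathbf K\|_F+\varepsilon|X|$. Hence
$$\begin{aligned}|Q_n|\,\Big|\sum_{\mathbf z}w_\delta(\mathbf z)K(\mathbf z)\Big|&\le\mathbb E\Big|\sum_{\mathbf x,\mathbf y}\mathbf W_{\mathbf x\mathbf y}(\mathbf K-\mathbf B)_{\mathbf x\mathbf y}\Big|+\mathbb E\Big|\sum_{\mathbf x,\mathbf y}\mathbf W_{\mathbf x\mathbf y}\mathbf B_{\mathbf x\mathbf y}\Big|\\&\le\varepsilon|Q_n|\sum_{\mathbf z}|w_\delta(\mathbf z)|+s_\delta\sqrt{2M}\,\big(\|\mathbf K\|_F+\varepsilon|X|\big).\end{aligned}$$
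As $n\to\infty$, we have $|X|/|Q_n|\to1$. Also $\|\mathbf K\|_F=o(|X|)$, because each row has a bounded number of entries exceeding any fixed positive threshold in modulus. Thus
$$\Big|\sum_{\mathbf z}w_\delta(\mathbf z)K(\mathbf z)\Big|\le\varepsilon\Big(\sum_{\mathbf z}|w_\delta(\mathbf z)|+\sqrt{2M}\,s_\delta\Big).$$

Now let $\delta\to0$. The two Riemann sums converge. By Poisson summation, $s_\delta$ is the supremum of $|\sum_{\mathbf j\in\mathbb Z^d}\hat w(\boldsymbol\xi+2\pi\mathbf j/\delta)|$ over $\boldsymbol\xi\in[-\pi/\delta,\pi/\delta]^d$. Since $\hat w$ decays rapidly, $s_\delta\le\|\hat w\|_\infty+o(1)$. Letting $\varepsilon$ decrease to $e_d(K,M)$ completes the proof. ∎

When $K(\mathbf 0)=1$, taking $w$ to be an approximate identity gives
$$e_d(K,M)\ge\frac1{1+\sqrt{2M}}.\tag{7}$$
Stronger bounds come from test functions that oscillate in $\log\|\mathbf u\|$. Define
$$\rho_d(\tau)=\frac{\Gamma(d/2)}{\Gamma(d/2-i\tau)}\,(d/2)^{-i\tau}.$$

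**Lemma 3.** *Let $K$ have log-range $Y$. For every compactly supported Lipschitz function $v$,*
$$\Big|\int v\chi\Big|\le e_d(K,M)\Big(2\pi\|\tau v\|_{\mathcal A}+\sqrt{2M}\,\sup_{x\in\mathbb R}\Big|\int v(\tau)\Gamma(1+i\tau)\rho_d(\tau)e^{i\tau x}\,d\tau\Big|\Big).$$

*Proof.* Let $\Psi(x)=\int v(\tau)e^{i\tau x}d\tau$, which vanishes at $\pm\infty$, and set
$$w(\mathbf u)=\frac{2\,\Psi'(\log\|\mathbf u\|^2)}{|\mathbb S^{d-1}|\,\|\mathbf u\|^d}.$$
In polar coordinates, $\|w\|_1=\|\Psi'\|_1=2\pi\|\tau v\|_{\mathcal A}$, and
$$\int wK=\int\Psi'(x)\,\mathbb P(Y>x)\,dx=\mathbb E[\Psi(Y)]=\int v\chi .$$
By Lemma 2, it remains to prove that, for $\boldsymbol\xi\neq\mathbf 0$,
$$\hat w(\boldsymbol\xi)=\int v(\tau)\Gamma(1+i\tau)\rho_d(\tau)\big(2d/\|\boldsymbol\xi\|^2\big)^{i\tau}d\tau.\tag{8}$$

Take expectations of both sides at $\boldsymbol\xi=\sqrt{2s}\,\boldsymbol N$, where $s>0$. The left side gives $\int w(\mathbf u)e^{-s\|\mathbf u\|^2}d\mathbf u$. By the computation above with $Y=\log(G_1/s)$, this equals $\int v(\tau)\Gamma(1+i\tau)s^{-i\tau}d\tau$. The right side gives the same value, since $\|\boldsymbol\xi\|^2$ has the law of $4sG_{d/2}$ and hence $\mathbb E[(2d/\|\boldsymbol\xi\|^2)^{i\tau}]=s^{-i\tau}/\rho_d(\tau)$.

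Both sides of (8) are bounded, radial, and continuous away from the origin. They coincide by uniqueness of the Laplace transform in the variable $\|\boldsymbol\xi\|^2$. ∎

We will use the standard estimates
$$|\Gamma(1+i\tau)|\asymp(1+|\tau|)^{1/2}e^{-\pi|\tau|/2},\qquad\frac{\Gamma'(z)}{\Gamma(z)}=\log z+O(1/|z|)\quad(\operatorname{Re}z>0).\tag{9}$$
The second gives $\rho_d'(\tau)/\rho_d(\tau)=O((1+|\tau|)/d)$. Since $\rho_d(0)=1$, it follows that
$$\sup_{[0,T+1]}|\rho_d|+\int_0^{T+1}|\rho_d'|\lesssim1\qquad\text{for }T\ge2,\ d\ge T^2.\tag{10}$$

To compare the upper and lower bounds, let $\phi_n(\tau)=\max(1-|\tau-n|,0)$, and measure the size of $\chi$ near the integer $n$ by
$$S_n=\inf_{a\in\mathbb R}\ \max_{|\tau-n|\le1}\big(|\chi(\tau)|+|\chi'(\tau)-ia\chi(\tau)|\big),\qquad I_n=\int\phi_n|\chi|^2 .$$

**Proposition 1.** *Let $K$ have log-range $Y$, and let $T\ge2$ be an integer.*

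*a) With $\kappa=\sum_{|n|\le T}\phi_n$, the right side of (5) is at most a constant times*
$$\sum_{n>T}\frac{S_n}n+\frac1{\sqrt M}\sum_{n=0}^T\frac{e^{\pi n/2}S_n}{\sqrt{1+n}} .$$

*b) If $d\ge T^2$ and $S_T>0$, then*
$$e_d(K,M)\gtrsim\frac{I_T/S_T}{T+\sqrt{MT}\,e^{-\pi T/2}} .$$

*Proof.* a) The first sum bounds the integral in (5). For $n\ge0$, the logarithmic derivative of $1/\Gamma(1+i\tau)$ on $[n-1,n+1]$ is $-i\log(1+n)+O(1)$, by (9). Absorbing the first term into the parameter $a$ of (3), we obtain
$$\|m\phi_{-n}\|_{\mathcal A}=\|m\phi_n\|_{\mathcal A}\lesssim(1+n)^{-1/2}e^{\pi n/2}S_n .$$
Summing over $n$ bounds $\Lambda$.

b) Apply Lemma 3 with $v=\phi_T\overline\chi$, so that $\int v\chi=I_T$. By (3), $\|\tau v\|_{\mathcal A}\lesssim TS_T$. By (9) and (10), the supremum in Lemma 3 is $O(\sqrt T e^{-\pi T/2}S_T)$. ∎

## 4 Optimal convergence rates

Table 1 lists the eight families of [5], where $\beta,\gamma,\ell>0$. Constant factors in $R$ only rescale the data, so we omit them. The column $c$ is used only in the proofs.

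| Kernel | $R$ | $\alpha_c$ | $b$ | $c$ |
|---|---|---|---|---|
| Exponential power | $1$ | $2$ | $\frac12$ | $1$ |
| Kummer | $B_{\beta,\gamma}$ | $2$ | $\frac12-\gamma$ | $1$ |
| Generalized Matérn | $1/G_\beta$ | $4$ | $\beta$ | $2$ |
| Generalized Cauchy | $G_\beta$ | $4$ | $\beta$ | $0$ |
| Beta | $-\log B_{\beta,\gamma}$ | $4$ | $1$ | $0$ |
| Tricomi | $G_\beta/G_\gamma$ | $6$ | $\beta+\gamma-\frac12$ | $1$ |
| Fox $H^{1,1}_{1,1}$ | $G_\beta^{1/\ell}$ | $2+\frac2\ell$ | $\beta$ | $1-\frac1\ell$ |
| Fox $H^{2,1}_{1,2}$ | $(G_\beta/G_\gamma)^{1/\ell}$ | $2+\frac4\ell$ | $\beta+\gamma-\frac12$ | $1$ |

*Table 1: Mixing variables, critical exponents and auxiliary parameters.*

**Theorem 1.** *Let $K_\alpha$ be a kernel from Table 1, with any $\alpha>0$, and let $r=\alpha_c/(2\alpha)$. The following hold as $M\to\infty$, uniformly in $d\ge(\log M)^2$.*

*a) If $\alpha<\alpha_c$, then $e_d(K_\alpha,M)\asymp M^{-1/2}$.*

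*b) If $\alpha>\alpha_c$, then $e_d(K_\alpha,M)\asymp M^{-r}(\log M)^{b-1+r}$.*

*c) If $\alpha=\alpha_c$, then $e_d(K_\alpha,M)\asymp M^{-1/2}L_M$. Here $L_M=1$ for the exponential power and Kummer kernels, and $L_M=(\log M)^{\max(\beta-1/2,\,0)}$ for the generalized Matérn kernel. For the other five families,*
$$L_M=\begin{cases}1&\text{if }b<0,\\ \log\log M&\text{if }b=0,\\ (\log M)^b&\text{if }b>0.\end{cases}$$

*The upper bounds hold in every dimension and are attained by data-independent, possibly signed, random Fourier features.*

*Proof.* Lemma 4 in Appendix A gives $S_n\lesssim(1+n)^be^{-\pi rn}$. It also gives $I_n\gtrsim n^{2b}e^{-2\pi rn}$ along a sequence of integers with bounded gaps.

a) Here $r>1/2$, so the second sum in Proposition 1a is bounded uniformly in $T$. The choice $T=\lceil\log M\rceil$ gives the upper bound. The lower bound is (7).

b) Here $r<1/2$. Choose an integer
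$$T=\frac1\pi\log\frac M{\log M}+O(1)\tag{11}$$
for which the lower bound on $I_T$ holds. Then $T\asymp\log M$ and $e^{\pi T/2}\asymp\sqrt{M/T}$. Both sums in Proposition 1a are dominated by their terms nearest to $T$, so
$$e(K_\alpha,M)\lesssim T^{b-1}e^{-\pi rT}+M^{-1/2}\,T^{b-1/2}e^{\pi(1/2-r)T}\asymp T^{b-1}e^{-\pi rT}.$$
For large $M$ we have $T^2\le d$. The denominator in Proposition 1b is of order $T$, and $I_T/S_T\gtrsim T^be^{-\pi rT}$. Hence $e_d(K_\alpha,M)\gtrsim T^{b-1}e^{-\pi rT}$. Substituting (11) gives the stated rate.

c) This is proved in Appendix B. ∎

**Corollary 2.** *Let $\alpha>2$. For every $R>0$, every $d\ge1$ and every $M\ge2$, the sampler (6), with a cutoff depending only on $\alpha$ and $M$, has root mean square error at most*
$$C_\alpha\,M^{-1/\alpha}(\log M)^{1/\alpha-1/2}$$
*at every $\mathbf u\in\mathbb R^d$. For $R=1$, this is the exact order of $e(K_\alpha,M)$.*

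*Proof.* For $R=1$ we have $r=1/\alpha$ and $b=1/2$. The proof of Theorem 1b bounds the right side of (5) by the stated quantity. Corollary 1 transfers this bound to every $R$. ∎

Some particular cases are:

- The kernel $e^{-\|\mathbf u\|^4}$ has optimal error $(M\log M)^{-1/4}$.
- The kernel $1/(1+\|\mathbf u\|^\alpha)$ has optimal error $M^{-1/2}$ for all $\alpha<4$, although it is indefinite once $\alpha>2$.
- The Laha kernel $1/(1+\|\mathbf u\|^4)$ is critical, with optimal error $M^{-1/2}\log M$.
- The kernel $1/(1+\|\mathbf u\|^6)$ has optimal error $(\log M/M)^{1/3}$.

The first and third kernels both equal $1-\|\mathbf u\|^4+O(\|\mathbf u\|^8)$, so flatness at the origin does not determine the rate. The next theorem shows that the relevant quantity is the smoothness of the law of $\log R$.

**Theorem 2.** *Suppose that $\log R$ has finite moments of all orders, and define*
$$\alpha_c=2+\frac4\pi\liminf_{t\to\infty}\frac{-\log|\mathbb E[R^{it}]|}t\in[2,\infty].$$
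*Then, for every $\alpha>0$,*
$$\limsup_{M\to\infty}\frac{\log e(K_\alpha,M)}{\log M}=-\frac12\min\Big(1,\frac{\alpha_c}\alpha\Big).$$

*Proof.* Let $r=\alpha_c/(2\alpha)$. By (2) and (9), $\liminf_{\tau\to\infty}-\tau^{-1}\log|\chi(\tau)|=\pi r$. Every derivative of $\chi$ is bounded. The Landau–Kolmogorov inequality on a half-line therefore gives, for each integer $p\ge2$,
$$\sup_{[\tau,\infty)}|\chi'|\le C_p\sup_{[\tau,\infty)}|\chi|^{1-1/p}.$$
Hence $|\chi(\tau)|+|\chi'(\tau)|=O(e^{-\pi r'\tau})$ for every $r'<r$. For $0<r'<\min(r,1/2)$, Proposition 1a with $T=\lceil\pi^{-1}\log M\rceil$ yields $e(K_\alpha,M)=O(M^{-r'})$. This proves the upper bound.

If $r\ge1/2$, the lower bound is (7). Otherwise, fix $\delta\in(0,r)$. There are arbitrarily large $\tau$ with $|\chi(\tau)|\ge e^{-\pi(r+\delta)\tau}$. By the derivative bound with $r'=r-\delta$, the function $|\chi|$ stays above half of this value on an interval of length $\gtrsim e^{-2\pi\delta\tau}$ around $\tau$. For the integer $T$ nearest to $\tau$, we get
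$$I_T\gtrsim e^{-\pi(2r+4\delta)T},\qquad S_T\lesssim e^{-\pi(r-\delta)T}.$$
Proposition 1b with $M=\lceil e^{\pi T}\rceil$ gives $e(K_\alpha,M)\gtrsim M^{-r-5\delta}/\log M$. Since $\delta$ is arbitrary, the result follows. ∎

Remark 4 of [5] states that the kernels of Table 1 lose positive definiteness when $\alpha>2$. This is true when $\mathbb E[R]<\infty$, but there are exceptions otherwise.

**Proposition 2.** *The generalized Matérn kernel belongs to $\Phi_\infty$ if and only if*
$$\alpha\le\min\Big(4,\frac2{\min(\beta,1)}\Big).$$

*Proof.* Write $k_\beta(s)=\mathbb E[e^{-s/G_\beta}]$ and $p=\alpha/2$. For sufficiency, we check that $t\mapsto k_\beta(t^p)$ is completely monotone. The case $\beta\ge1$ follows from (1).

The case $\beta\le1/2$ is classical (see [9]). Indeed, $k_{1/2}(s)=e^{-2\sqrt s}$ and $G_\beta\overset d=G_{1/2}B$, where $B=B_{\beta,1/2-\beta}$, or $B=1$ if $\beta=1/2$. Thus $k_\beta(t^p)=\mathbb E[\exp(-2t^{p/2}/\sqrt B)]$, which is completely monotone for $p\le2$.

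For $1/2<\beta<1$, the substitution $g\mapsto s/g$ gives
$$-k_\beta'(s)=\frac1{\Gamma(\beta)}\int_0^\infty g^{\beta-2}e^{-g-s/g}\,dg=\frac{\Gamma(1-\beta)}{\Gamma(\beta)}\,s^{\beta-1}k_{1-\beta}(s).$$
So $-\frac d{dt}k_\beta(t^p)$ is a positive multiple of $t^{p\beta-1}k_{1-\beta}(t^p)$. For $p\le1/\beta$, both factors are completely monotone, the second by the previous case. Since $k_\beta\ge0$, sufficiency follows.

Conversely, a kernel $K_\alpha\in\Phi_\infty$ satisfies $e(K_\alpha,M)\le M^{-1/2}$, so $\alpha\le4$ by Theorem 1b. By Fatou's lemma, a nonconstant isotropic characteristic function also satisfies $\liminf_{\mathbf u\to\mathbf 0}(1-K_\alpha(\mathbf u))/\|\mathbf u\|^2>0$. For every $0<\theta<\min(\beta,1)$, we have $1-k_\beta(s)\le s^\theta\,\mathbb E[G_\beta^{-\theta}]$ with a finite expectation. This forces $\alpha\theta\le2$. ∎

**Remark 2.** The upper bounds extend to the largest error over a dataset of $N$ points. By Hoeffding's inequality, with probability at least $1-\delta$, all entries of (4) lie within $\Lambda\sqrt{2\log(2N^2/\delta)/M}$ of their means. It suffices to replace $M$ by $M/\log(2N^2/\delta)$ in the cutoff and in the rates.

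**Remark 3.** The method also applies to the compact kernels $K(\mathbf u)=\max(1-\|\mathbf u\|^\alpha,0)^\beta$ of [14], whose spectral densities are not integrable in high dimension. For these kernels,
$$e(K,M)\asymp(\log M)^{-\beta}.$$
Indeed, $Y=\frac2\alpha\log B_{1,\beta}$, so $\chi(\tau)=\Gamma(1+\beta)\Gamma(1+it)/\Gamma(1+\beta+it)$ with $t=2\tau/\alpha$. By (13) below, $|\chi(\tau)|\asymp\tau^{-\beta}$ and $|\chi'(\tau)|\lesssim\tau^{-\beta-1}$ for $\tau\ge1$. Proposition 1a with $T=\lfloor\frac14\log M\rfloor$ gives the upper bound.

For the lower bound, take $T=\lfloor\log M\rfloor$ and $d\ge T^2$. In Lemma 3, let $v$ be $\overline\chi$ times the tent function of height one on $[T/2,T]$. Then $\int v\chi\asymp T^{1-2\beta}$, and $\|\tau v\|_{\mathcal A}\lesssim T^{1-\beta}$ by (3). The last term is $O(\sqrt M\,T^{3/2-\beta}e^{-\pi T/4})=o(T^{1-\beta})$, so $e_d(K,M)\gtrsim T^{-\beta}$.

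## 5 Conclusion

The stable mixture formula for random projections extends past $\alpha=2$ once signs and a small bias are allowed. Its dimension-free rate then becomes $M^{-1/\alpha}$, up to an explicit logarithm, and no low-rank method improves on this rate over the whole class. A smoother mixing variable delays the slowdown until a larger critical exponent, which we computed for each family in [5].

Our error criterion is the worst pair of points, and the lower bounds use large, widely spread datasets. The optimal rates for data of bounded diameter, or for the error averaged over all pairs, may be faster. We leave these two questions open.

## A Asymptotics of the characteristic functions

Call a function on $[1,\infty)$ an *amplitude* if it is a product $hD$, where $|h|\asymp1$, $h'(\tau)=O(1/\tau)$, and
$$D(\tau)=\sum_jp_je^{i\lambda_j\tau}\not\equiv0,\qquad\sum_j|p_j|(1+|\lambda_j|)<\infty,$$
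with distinct real frequencies $\lambda_j$. An amplitude and its derivative are bounded.

Expanding $|D|^2$ and using dominated convergence shows that $L^{-1}\int_x^{x+L}|D|^2\to\sum_j|p_j|^2$ as $L\to\infty$, uniformly in $x$. Hence, for some fixed integer $L$,
$$\int_x^{x+L}|hD|^2\gtrsim1\qquad\text{for all }x\ge1.\tag{12}$$

**Lemma 4.** *For each kernel in Table 1, with $r=\alpha_c/(2\alpha)$, there is an amplitude $hD$ such that*
$$\chi(\tau)=\tau^be^{-\pi r\tau}e^{i(2c/\alpha)\tau\log\tau}h(\tau)D(\tau),\qquad\tau\ge1.$$
*Except for the Beta kernel, $D$ is a single exponential. Moreover, $S_n\lesssim(1+n)^be^{-\pi rn}$ for all $n\ge0$, and $I_n\gtrsim n^{2b}e^{-2\pi rn}$ along a sequence of integers with bounded gaps.*

*Proof.* For $a>0$ and real $s\neq0$, Stirling's formula and the second estimate in (9) give
$$\Gamma(a+is\tau)=\tau^{a-1/2}e^{-\pi|s|\tau/2}e^{is\tau\log\tau}e^{is(\log|s|-1)\tau}h(\tau),\qquad\tau\ge1,\tag{13}$$
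with $|h|\asymp1$ and $h'=O(1/\tau)$. With $t=2\tau/\alpha$, a factor $\Gamma(a+i\theta t)$ in (2) therefore contributes $2|\theta|$ to $\alpha_c$, $a-\frac12$ to $b$, and $\theta$ to $c$. A factor in a denominator contributes the opposite amounts. Every row except the Beta kernel now follows from
$$\mathbb E[G_\beta^{z}]=\frac{\Gamma(\beta+z)}{\Gamma(\beta)},\qquad\mathbb E[B_{\beta,\gamma}^{z}]=\frac{\Gamma(\beta+\gamma)\Gamma(\beta+z)}{\Gamma(\beta)\Gamma(\beta+\gamma+z)} .$$

For the Beta kernel, $R$ has density $e^{-\beta x}(1-e^{-x})^{\gamma-1}/\mathcal B(\beta,\gamma)$, where $\mathcal B$ is the beta function. The binomial series writes this density as $\sum_{j\ge0}p_j(\beta+j)e^{-(\beta+j)x}$, with
$$p_j=\frac{(-1)^j\binom{\gamma-1}j}{(\beta+j)\,\mathcal B(\beta,\gamma)}=O(j^{-1-\gamma}).$$
Thus $\mathbb E[R^{-it}]=\Gamma(1-it)\sum_jp_j(\beta+j)^{it}$, which gives the remaining row.

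For $n\ge2$, the bound on $S_n$ follows by taking $a=(2c/\alpha)\log n$ in its definition. The values $S_0$ and $S_1$ are finite. Finally, $\sum_{j=n}^{n+L}I_j\ge\int_n^{n+L}|\chi|^2$, so (12) gives the claim on $I_n$. ∎

## B Rates at the critical exponents

This appendix proves Theorem 1c. At $\alpha=\alpha_c$, the exponential power and Kummer kernels belong to $\Phi_\infty$. So does the generalized Matérn kernel with $\beta\le1/2$, by the sufficiency part of Proposition 2. For these kernels, ordinary random Fourier features and (7) give the rate $M^{-1/2}$.

In the remaining cases, Lemma 4 with $r=1/2$ and (13) give
$$m(\tau)=\tau^{b-1/2}e^{ic_1\tau\log\tau}h(\tau)D(\tau),\qquad\tau\ge1,\qquad c_1=\frac{2c}{\alpha_c}-1,$$
for a new amplitude $hD$. By Table 1, $c_1=0$ for the generalized Matérn kernel, and $c_1\ne0$ for the last five families.

**Upper bound.** Let $\kappa_0=\phi_{-1}+\phi_0+\phi_1$ and $\kappa_j(\tau)=\kappa_0(2^{-j}\tau)$. Apply Lemma 1 with $\kappa=\kappa_J$ and $T=2^J\in[\log M,2\log M)$. The bias is $O(T^{b-1}e^{-\pi T/2})=o(M^{-1/2})$.

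For $j\ge1$, let $g_j=m\,(\kappa_j-\kappa_{j-1})\mathbb 1_{(0,\infty)}$, which is supported in $[2^{j-1},2^{j+1}]$. Then
$$\Lambda\le\|m\kappa_0\|_{\mathcal A}+2\sum_{j=1}^J\|g_j\|_{\mathcal A}.$$
With $a=c_1\log2^j$, both $g_j$ and $g_j'-iag_j$ are $O(2^{j(b-1/2)})$. By (3), $\|g_j\|_{\mathcal A}\lesssim2^{jb}$. Summing gives $\Lambda\lesssim L_M$ for the last five families.

For the generalized Matérn kernel with $\beta>1/2$, we have $c_1=0$ and $D(\tau)=e^{i\lambda\tau}$. The choice $a=\lambda$ improves the derivative bound by a factor $2^{-j}$. Hence $\|g_j\|_{\mathcal A}\lesssim2^{j(\beta-1/2)}$, and again $\Lambda\lesssim L_M$.

**Lower bound.** For $b<0$, use (7). Suppose that $b\ge0$. Set $T=\lfloor\frac14\log M\rfloor$ and $\omega=\sum_{n=2}^T\phi_n$, and apply Lemma 3 with
$$v(\tau)=\frac{\omega(\tau)\overline{m(\tau)}}{\Gamma(1+i\tau)} .$$
By (3) and (9), $\|\tau v\|_{\mathcal A}\le T^{O(1)}e^{\pi T/2}=o(\sqrt M)$. By (12), $\int v\chi=\int\omega|m|^2\gtrsim\int_1^T\tau^{2b-1}d\tau$. Therefore
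$$e_d(K_\alpha,M)\gtrsim\frac{\int_1^T\tau^{2b-1}\,d\tau}{\sqrt M\,(1+V)},\qquad V=\sup_x\Big|\int\omega(\tau)\overline{m(\tau)}\rho_d(\tau)e^{i\tau x}\,d\tau\Big|.\tag{14}$$

For the generalized Matérn kernel, (10) gives $V\lesssim T^{\beta+1/2}$, and (14) yields the required bound $M^{-1/2}T^{\beta-1/2}$.

For the last five families, it suffices to prove that $V\lesssim T^b$. Expanding $D$ and absorbing each frequency into $x$, we only need a bound, uniform in $x$, on $\int e^{i\Theta}g$, where
$$\Theta(\tau)=x\tau-c_1\tau\log\tau,\qquad g(\tau)=\omega(\tau)\tau^{b-1/2}\,\overline{h(\tau)}\,\rho_d(\tau).$$
We use van der Corput's lemma [13, Chapter VIII, §1.2]. If $|\Theta^{(p)}|\ge\lambda$ on an interval, where either $p=2$, or $p=1$ and $\Theta'$ is monotone, then on that interval
$$\Big|\int e^{i\Theta}g\Big|\lesssim\lambda^{-1/p}\Big(\sup|g|+\int|g'|\Big).$$

On $[2^j,2^{j+1}]$, the last factor is $O(2^{j(b-1/2)})$ by (10), and $|\Theta''|\gtrsim2^{-j}$. Each such interval therefore contributes $O(2^{jb})$. Moreover, $\Theta'(\tau)=x-c_1(1+\log\tau)$ is monotone, and $|\Theta'|\ge1$ on all but a bounded number of these intervals, uniformly in $x$. Where $|\Theta'|\ge1$, the contribution is $O(2^{j(b-1/2)})=O(T^b2^{-j/2})$.

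Summing over $1\le2^j\le T+1$ gives $V\lesssim T^b$. Inserting this into (14) gives the lower bound $M^{-1/2}T^b$ for $b>0$, and $M^{-1/2}\log T$ for $b=0$. ∎
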